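# How Good Is the Shannon Algorithm? Iterated Decisions on Noisy Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A player descends a tree one irrevocable move at a time and sees $k$ levels ahead. The Shannon algorithm moves toward the best node on her horizon, where we value a node by the sum of the data along its path. We determine its long-run performance, as $k\to\infty$, in the iterated form of a game of Fischer and Paleologou. In this game the player must stay on a hidden path in a binary tree whose labels are flipped independently with probability $p<1/2$.

Below a critical level $p_c\approx0.223$, the algorithm's failure rate per move is exponentially small in $k$, with the optimal exponent. At $p_c$, the rate is $(0.8540\ldots+o(1))/k$, which is optimal. Above $p_c$, its excess over the rate for unlimited look-ahead is $\min\{\beta,3\}+o(1)$ times the least possible, for an explicit $\beta=\beta(p)>1$. In that range, repeating the Bayesian optimal single move is worse still.

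The analysis also applies to $b$-ary trees with i.i.d. bounded rewards whose largest value has probability below $1/b$. There, the long-run regret of the Shannon algorithm is at least $3-o(1)$ times the least possible.

## 1 Introduction

A program that cannot see to the end of a game usually searches $k$ levels, steps toward the best position it finds, and searches again. This is the Shannon algorithm. In one-person problems it is also called minimin search [Kor90] or receding-horizon control. It is known not to be optimal, and we ask how much it loses over a long game.

Fischer and Paleologou [FP91] studied a tree with one hidden winning path and noisy labels. They found the Bayesian optimal way to choose a subtree (Game I) and to choose a leaf (Game II). The best leaf is the one with the most observed 1's on its path, and repeating the best subtree decision need not lead to it. They left open the iterated game, in which each move reveals new data.

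We analyze that game. We give the Shannon algorithm the evaluation that is optimal for Game II, the number of 1's on the path, rather than the horizon label alone. If a strategy stays on the hidden path for $n$ moves with probability $e^{-\rho n+o(n)}$, we call $\rho$ its *failure rate*. We obtain the following rates as $k\to\infty$.

| Noise | Best strategy | Shannon algorithm |
|---|---|---|
| $p<p_c$ | $e^{-(\chi+o(1))k}$ | $e^{-(\chi+o(1))k}$ |
| $p=p_c$ | $(0.8540\ldots+o(1))/k$ | $(0.8540\ldots+o(1))/k$ |
| $p>p_c$ | $\rho_\infty+\frac{1+o(1)}{2\beta}\cdot\frac{\log k}{k}$ | $\rho_\infty+\frac{\min\{\beta,3\}+o(1)}{2\beta}\cdot\frac{\log k}{k}$ |

Here $\chi$, $\beta$ and $\rho_\infty$ are explicit functions of $p$, and $\rho_\infty$ is the rate with unlimited look-ahead. The factor $\min\{\beta,3\}$ has a second transition, at $p\approx0.374$, where it reaches 3.

The last entry comes from our main result, Theorem 10. That theorem concerns trees with i.i.d. bounded rewards whose largest value has probability below the reciprocal of the branching factor. It also shows that on these trees the regret of the Shannon algorithm is asymptotically at least three times what is necessary.

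Search on trees with random rewards goes back to Karp and Pearl [KP83]; see also [Pem09]. Those papers count the nodes examined by a searcher who may backtrack. For irrevocable moves, Pemberton and Korf [PK94] showed that moving toward the best horizon node is not optimal, although it did well in their experiments. Other rules are tested in [MRS19], and [Mer26] constructs decision processes on which a receding horizon does badly. We know of no earlier determination of the algorithm's long-run loss on random trees.

The level $p_c$ is the path detection threshold studied in [ACHZ08]. The numbers $3/2$ and $1/2$, whose ratio is our factor 3, describe the typical and the exceptional maxima of a branching random walk [ABR09, HS09, AS14]. Those results concern a fresh tree. The difficulty here is that the Shannon algorithm stands on a subtree selected by $k$ overlapping searches. We describe that selection exactly, as a list of *demands* which the subtree must meet. The probability of meeting them gives a martingale, and we estimate its fractional moments.

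## 2 A Basis of Iterated Tree Games

This section sets up the games and collects the estimates used later. Let $T$ be the infinite complete $b$-ary tree, $b\ge2$, and let $|x|$ be the depth of node $x$. A *ray* is an infinite path from the root.

**Definition 1** A *reward tree* assigns to the non-root nodes of $T$ independent copies of a bounded random variable $X$ with $\mathbf P[X=\operatorname{ess\,sup}X]<1/b$. The sum of the rewards on the path to $x$ is $U(x)$.

Let $\Lambda(u)=\log(b\,\mathbf Ee^{uX})$. The function $u\Lambda'(u)-\Lambda(u)$ increases strictly from $-\log b$ at $u=0$ to a positive, possibly infinite, limit. Let $\beta$ be its positive zero, and put
$$v=\Lambda(\beta)/\beta,\qquad V(x)=\beta\,(U(x)-v|x|).$$
The number $v$ is the limiting reward per move on the best path. The increments $\xi$ of $V$ satisfy $b\,\mathbf Ee^\xi=1$, $\mathbf E\xi e^\xi=0$, and $|\xi|\le B$ for some constant $B$.

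**Definition 2** A *strategy with look-ahead $k$* produces a ray $x_0,x_1,\ldots$, where $x_{t+1}$ depends only on the rewards at depths at most $t+k$ and on independent coin tosses. For $0<\gamma<1$, its *exponent* is
$$\Gamma_k(\gamma)=\lim_{n\to\infty}\frac1n\log\mathbf E\,e^{\gamma V(x_n)}.$$

Every assertion about such a limit is made for both the upper and the lower limit. We let $n\to\infty$ first, and $o(1)$ refers to $k\to\infty$. Constants $c,C>0$ may depend on the reward law and on parameters declared fixed. Throughout, $k$ is large and
$$\alpha=1-\gamma,\qquad L=\log k,\qquad w=(\log L)^2,\qquad r=\lceil L^3\rceil .$$
Note that $e^w$ exceeds every fixed power of $L$, while $e^w=k^{o(1)}$.

> **ALGORITHM SHANNON**
>
> At $x_t$, move to the child that has the descendant of depth $t+k$ with the largest $U$. Break ties to the left.

**Game III:** Let $b=2$ and $p\in(0,1/2)$. The nodes of a uniformly random hidden ray are labelled 1, and all others 0. Each label is flipped independently with probability $p$. The player makes $n$ moves, looking $k$ levels ahead at the corrupted labels. She wins if $x_n$ is on the hidden ray.

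The failure rate is $\rho_k=-\lim_n n^{-1}\log\mathbf{prob}[\text{win}]$. Let $p_c\approx0.223$ solve $(1-2p)\log\frac{1-p}{p}=\log2$.

**Lemma 1** *Let $X=\log\frac{1-p}{2p}$ with probability $p$, and $X=\log\frac{p}{2(1-p)}$ otherwise. Identify these rewards with the labels 1 and 0. Then every strategy has*
$$\mathbf{prob}[\text{win}]=e^{nv+O(k)}\,\mathbf E\,e^{V(x_n)/\beta}.$$
*Moreover $\beta<1$, $\beta=1$ or $\beta>1$ according as $p<p_c$, $p=p_c$ or $p>p_c$.*

**Proof:** Here $\mathbf P$ is the law of the labels when no ray is present. The probability that the hidden ray passes through $y$ and given labels appear on levels $1,\ldots,|y|$ is $e^{U(y)}$ times the $\mathbf P$-probability of those labels. Sum over the descendants $y$ of $x_n$ at depth $n+k-1$. Their weights add up to $e^{U(x_n)+O(k)}$. For the last claim, $\Lambda(1)=0$ and $\Lambda'(1)=(1-2p)\log\frac{1-p}p-\log2$. ■

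### 2.1 Two laws for a marked ray

We use two laws for a reward tree with a marked ray $z_0,z_1,\ldots$.

- Under $\mathbf P$, the rewards are as in Definition 1 and the marked ray is the player's.
- Under $\mathbf Q$, the ray is uniformly random, its increments have law $be^\xi\,d\mathbf P$, and all other rewards keep their law. The player is not told the ray.

The second law is the standard change of measure of [Lyo97]. For an event $\mathcal E$ that does not involve the rewards strictly below $y$,
$$\mathbf Q[z_{|y|}=y,\ \mathcal E]=\mathbf E[e^{V(y)};\mathcal E].\tag{1}$$

Put $S_t=V(z_t)$. The *side tree at $s$* consists of the children of $z_s$ other than $z_{s+1}$, with their descendants. Let $Y_s(j)$ be the maximum of $V(y)-S_s$, and $W_s(j)$ the sum of $e^{V(y)-S_s}$, over its nodes of depth $s+j$.

Under $\mathbf Q$, the sequence $S_t$ is a centered random walk, and the side trees are i.i.d. and independent of it. We have $e^{Y_s(j)}\le W_s(j)$. Since $W_s(j)$ is a martingale in $j$ with mean below 1, $\mathbf Q[\sup_jW_s(j)>y]\le1/y$.

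Let $\Phi_t$ be the sum of $e^{V(y)}$ over the descendants of $z_t$ at depth $t+k-1$. Then
$$\Phi_t=\sum_{s=t}^{t+k-2}e^{S_s}W_s(t+k-1-s)+e^{S_{t+k-1}}.\tag{2}$$
Under $\mathbf P$, $\Phi_t$ is a supermartingale as the levels are revealed, and $\mathbf E\Phi_0=1$. Indeed, revealing a level preserves the sum in expectation, and moving only discards terms.

Let $F_n$ be the event $x_n=z_n$. Summing (1) gives
$$\mathbf Q[F_n\cap\mathcal E]=\mathbf E[\Phi_n;\mathcal E]\tag{3}$$
for every $\mathcal E$ determined by $z_n$ and the first $n+k-1$ levels. Since $\Phi_n=e^{S_n+O(k)}$, the quantities
$$\mathbf Ee^{\gamma V(x_n)},\qquad \mathbf E\Phi_n^\gamma=\mathbf E_{\mathbf Q}[\Phi_n^{-\alpha};F_n],\qquad \mathbf E_{\mathbf Q}[e^{-\alpha S_n};F_n]\tag{4}$$
agree up to factors $e^{O(k)}$. Each of them therefore determines $\Gamma_k(\gamma)$.

### 2.2 Estimates for a fresh tree

Let $M_j=\max_{|y|=j}V(y)$ and $m_j=-\frac32\log(j+1)$. By [Mal16, Theorem 4.1 and Lemma 4.2],
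$$\begin{aligned}\mathbf P[M_j\ge m_j+y]&\le C(1+y)e^{-y}&&(y\ge0),\\ \mathbf P[M_j\ge m_j+y]&\ge ce^{-y}&&(0\le y\le\sqrt j).\end{aligned}\tag{5}$$
Write $\bar S_j=\max_{i\le j}S_i$. For $a,u\ge0$ and $j\ge1$,
$$cj^{-1/2}\le\mathbf Q[\bar S_j\le a]\le C(1+a)j^{-1/2},\tag{6}$$
$$\mathbf Q[\bar S_j\le a,\ S_j\ge a-u]\le C(1+a)(1+u)^2j^{-3/2}.\tag{7}$$
There is also a constant $h_0$ such that, for large $j$ and $0\le a\le\sqrt j$,
$$\mathbf Q[S_j=\bar S_j\in[a,a+h_0]]\ge cj^{-3/2}.\tag{8}$$
For (6), see [Mal16, Section 3]. Estimate (7) is [AS14, Lemma 2.2], and (8) follows from [AS14, Lemma 2.5] by reversing time. All of these allow lattice rewards.

We call a probability *negligible* if it is $O(k^{-K})$ for every fixed $K$.

**Lemma 2** *Fix $K>0$.*

*(a) $\mathbf P[M_j<m_j-w\text{ for some }j\le k]$ is negligible.*

*(b) If $0\le H\le KL$, then $\mathbf P[M_j>m_j+H\text{ for all }r\le j\le k]\ge e^{-H-2w}$.*

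*(c) The $\mathbf Q$-probability that the walk visits $[-KL,KL]$ more than $L^4$ times before exceeding $KL$ is negligible.*

**Proof:** (a) Let $i=\lfloor w/B\rfloor$. Nodes of depth at most $i$ have $V\ge-w$, which settles $j\le i$. For $j>i$, apply (5) below each node of depth $i$. The failure probability is at most $(1-c)^{b^i}$, and $b^i\ge L^2$.

(b) By (5), some node of depth $r$ has $V\ge H+w+1$ with probability at least $ce^{-H-w}r^{-3/2}\ge2e^{-H-2w}$. Apply (a) below the leftmost such node, and use $m_{j-r}\ge m_j$.

(c) From any point of the interval, the walk exceeds $KL$ within $\lceil L^2\rceil$ steps with probability at least $c$. The probability in question is thus at most $e^{-cL^2}$. ■

**Definition 3** Let $d$ be an integer with $r<d\le\lceil k/L\rceil$, and let $-2L\le\Delta\le L$. A sequence $s_0=0,s_1,\ldots,s_g$ is a *$(d,\Delta)$-excursion* if:

- $k-2d\le g\le k-d$;
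- $s_i\le0$ for $i\le r$, $\ s_i\le\Delta$ for $r\le i<g$, and $s_g>\Delta$;
- at most $L^4$ of its terms are at least $-6L$.

No such excursion is a proper prefix of another.

**Lemma 3** *Under $\mathbf Q$, the walk begins with a $(d,\Delta)$-excursion with probability at least $c\,d\,k^{-3/2}r^{-1/2}$.*

**Proof:** By (6) and (7), $\mathbf Q[\bar S_r\le0,\ S_r\le-3L]\ge cr^{-1/2}$. On this event, $L\le\Delta-S_r\le L+Br$.

Take $j\in[k/2,k]$. By (8), with conditional probability at least $ck^{-3/2}$, the walk stays at or below $\Delta$ on $[r,j]$ and has $S_j\ge\Delta-h_0$. With a further constant probability, it exceeds $\Delta$ within a constant number of steps. Suitably spaced values of $j$ give at least $cd$ disjoint events of this kind, with passage times in $[k-2d,k-d]$. Finally, Lemma 2(c) shows that imposing the last condition removes a negligible probability. ■

## 3 The Shannon Algorithm on a Reward Tree

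In this section the player uses SHANNON. Put
$$\kappa(\gamma)=\tfrac12\min\{3\gamma,1\}.$$
We show that her exponent is $-(\kappa(\gamma)+o(1))L/k$.

### 3.1 Probabilistic analysis

Let $\mathcal G_t$ be generated by $z_t$ and all rewards except those strictly below $z_t$. Given these data, fill in the missing rewards independently with their original law. Let $\pi_t$ be the probability that SHANNON then passes through $z_t$, and put
$$D_t=e^{-S_t}\pi_t .$$

**Lemma 4** *$D_t$ is the density of $\mathbf P$ with respect to $\mathbf Q$ on $\mathcal G_t$. Hence it is a $\mathbf Q$-martingale of mean 1. For every $\mathcal E\in\mathcal G_n$,*
$$\mathbf E[\Phi_n^\gamma;\mathcal E]\le\mathbf E_{\mathbf Q}[D_n^\alpha;\mathcal E].$$

**Proof:** The first claim follows from (1) and the definition of $\pi_t$. Under $\mathbf P$, given $\mathcal G_n$, the subtree of $z_n$ is a fresh tree conditioned on an event of probability $\pi_n$. Without that conditioning, $\Phi_n$ would have mean $e^{S_n}$. Therefore $\mathbf E[\Phi_n\mid\mathcal G_n]\le1/D_n$. Jensen's inequality gives $\mathbf E[\Phi_n^\gamma;\mathcal E]\le\mathbf E[D_n^{-\gamma};\mathcal E]=\mathbf E_{\mathbf Q}[D_n^\alpha;\mathcal E]$. ■

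We next describe $\pi_t$ explicitly.

**Definition 4** The *demand* made at time $s$ has *height* $a_s=S_s+Y_s(k)$ and *deadline* $s+k$. A descendant $y$ of $z_{s+1}$ at depth $s+k$ *meets* it if $V(y)>a_s$, or if $V(y)=a_s$ and the tie favors $z_{s+1}$. The demand is *open at time $t$* if $s<t<s+k$ and it is met by no node of the side trees at $s+1,\ldots,t-1$.

SHANNON moves from $z_s$ to $z_{s+1}$ exactly when the demand made at $s$ is met. Thus $\pi_t=0$ if some demand with deadline at most $t$ is unmet. Otherwise, $\pi_t$ is the probability that a fresh subtree at $z_t$ meets all open demands.

### 3.2 Games whose length is a bounded multiple of $k$

Fix $N$ and $A\ge4$, and let $n\le Nk$. Call a time $t$ *high* if $S_t\ge-6AL$, and *active* if $S_t\ge-10AL$. Let $\mathcal R\in\mathcal G_n$ be the event that:

- **(R1)** $S_t\le AL$ and $D_t\le k^{2A}$ for all $t\le n$;
- **(R2)** $W_s(j)\le k^{3A}$ and $Y_s(j)\ge-2L$ for all $s<n$ and $1\le j\le k$;
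- **(R3)** any $k$ consecutive times in $[0,n]$ include a high time;
- **(R4)** at most $L^4$ times in $[0,n]$ are active.

**Lemma 5** $\ \mathbf E\Phi_n^\gamma\le k^{-\gamma A}+Ck^{-\alpha A}+\mathbf E_{\mathbf Q}[D_n^\alpha;\mathcal R]$.

**Proof:** We first show that $\mathbf P[\Phi_n\ge k^{-A},\ \mathcal R^c]\le Ck^{-A}$. The maximal inequality for the martingale $\sum_{|y|=j}e^{V(y)}$ shows that some node has $V>AL$ with probability at most $k^{-A}$.

By (3), an event of $\mathbf Q$-probability $O(k^{-2A})$ contributes only $O(k^{-A})$ on $\{\Phi_n\ge k^{-A}\}$. This applies to three events:

- $\max_{t\le n}D_t>k^{2A}$, by the maximal inequality;
- failure of (R2), by the tail bound for $W_s$ and Lemma 2(a);
- failure of (R4) while $\bar S_n\le AL$, by Lemma 2(c).

If (R2) holds and (R3) fails, then (2) gives $\Phi_t\le k^{1-3A}\le k^{-2A}$ for some $t\le n$. The supermartingale $\Phi$ recovers from there to $k^{-A}$ with probability at most $k^{-A}$. This proves the claim.

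Since $\mathbf E\Phi_n\le1$, Hölder's inequality bounds the contribution of this exceptional event to $\mathbf E\Phi_n^\gamma$ by $Ck^{-\alpha A}$. The event $\Phi_n<k^{-A}$ contributes at most $k^{-\gamma A}$. On $\mathcal R$, use Lemma 4. ■

Let $0=\tau_0<\tau_1<\cdots$ be the active times. The $i$th *gap* runs from $\tau_i$ to $\tau_{i+1}$. It is *long* if its length is at least $k/L^5$.

For a given $i$, write $\sigma=\tau_i+1$ and $\tau=\tau_{i+1}$. At least one demand is open at $\sigma$, namely the one made at $\tau_i$. Among the open demands, take the earliest that maximizes $a_s-m_{s+k-\sigma}$. Call the maximum $\ell$, and let this demand have height $a^*$ and deadline $t^*$. All three numbers are $\mathcal G_\sigma$-measurable, and $t^*<\sigma+k$.

Let $\mathcal J_i\in\mathcal G_\tau$ be the event that the gap is long, $\tau\le t^*$, and
$$D_\tau\le e^{3w}\Bigl(\frac{k}{t^*-\tau+1}\Bigr)^{3/2}D_\sigma.\tag{9}$$
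The next lemma is the central step. It says that $D$ can grow substantially across a long gap only if the gap ends near a deadline that is known at its start.

**Lemma 6** *On $\mathcal R\cap\{D_n>0\}$, every long gap in $[0,n]$ satisfies $\mathcal J_i$, almost surely.*

**Proof:** Since $D$ is a nonnegative martingale, $D_\sigma$ and $D_\tau$ are positive. The times $\sigma,\ldots,\tau-1$ are inactive. By (R2), the ray nodes at these times, and the first $k$ levels of their side trees, satisfy
$$V<-7AL.\tag{10}$$

*Every demand open at $\sigma$ has deadline at least $\tau$.* Suppose that the demand made at $s$ is open and $s+k<\tau$. By (R3), there is a high time $t\in(s,s+k]$, and necessarily $t<\sigma$. The side tree at $t$ does not meet the demand, so
$$a_s\ge S_t+Y_t(s+k-t)\ge-(6A+2)L>-7AL.$$
By (10), the demand is never met. Then $D_\tau=0$, a contradiction. In particular, $\tau\le t^*$.

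*A lower bound on $D_\sigma$.* Since the gap is long, all open deadlines lie at least $r$ levels below $z_\sigma$. Put $H=\max\{\ell-S_\sigma,0\}$. All heights are at most $4AL$, and $S_\sigma\ge-10AL-B$, so $H=O(L)$. A subtree with $M_j>m_j+H$ for all $r\le j\le k$ meets every open demand. Lemma 2(b) therefore gives
$$D_\sigma\ge e^{-\max\{\ell,S_\sigma\}-2w}.$$
But $D_\sigma\le k^{2A}$ and $S_\sigma<-10AL$. Hence
$$\ell\ge-2AL-2w,\qquad D_\sigma\ge e^{-\ell-2w}.\tag{11}$$

*An upper bound on $D_\tau$.* By (11), $a^*=\ell+m_{t^*-\sigma}\ge-3AL$. By (10), this demand is met by none of the side trees at $\sigma,\ldots,\tau-1$. Writing $h=t^*-\tau$, we get $\pi_\tau\le\mathbf P[M_h\ge a^*-S_\tau]$, with $h$, $a^*$ and $S_\tau$ held fixed. This includes the case $h=0$. As $a^*-S_\tau-m_h\le CL$, estimate (5) yields
$$D_\tau\le CL\,e^{m_h-a^*}=CL\,e^{-\ell}\Bigl(\frac{t^*-\sigma+1}{h+1}\Bigr)^{3/2}.$$
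Together with (11), this proves (9). ■

**Lemma 7** *For fixed $N$ and $\gamma\in(0,1)$, uniformly in $n\le Nk$,*
$$\mathbf E\Phi_n^\gamma\le k^{-\kappa(\gamma)(n/k-2)+o(1)}.$$

**Proof:** For $\gamma<1/3$ we have $\mathbf E\Phi_n^\gamma\le(\mathbf E\Phi_n^{1/3})^{3\gamma}$. So we may assume $\gamma\ge1/3$, that is, $3\alpha/2\le1$.

If $\sigma$ is inactive, then $S_\sigma$ is within $B$ of $-10AL$. By (7), $\mathbf Q[\tau-\sigma=g\mid\mathcal G_\sigma]\le Cg^{-3/2}$, which is $k^{-3/2+o(1)}$ for a long gap. Summing (9) over $h=t^*-\tau$ gives
$$\mathbf E_{\mathbf Q}[D_\tau^\alpha;\mathcal J_i\mid\mathcal G_\sigma]\le k^{-3/2+o(1)}\sum_{h=0}^{k-1}\Bigl(\frac k{h+1}\Bigr)^{3\alpha/2}D_\sigma^\alpha\le k^{-1/2+o(1)}D_\sigma^\alpha.\tag{12}$$

We may assume $n>2k$, since $\mathbf E\Phi_n^\gamma\le1$. On $\mathcal R$, the gaps in $[0,n]$ cover $[0,n-k]$, and each has length at most $k$. Those that are not long have total length at most $k/L$. Hence at least $\nu=\lceil n/k-2\rceil$ gaps are long.

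There are at most $L^{4N}$ choices for the indices of $\nu$ long gaps. For each choice, apply Lemma 6 and (12) across those gaps. Between them, apply optional stopping to the $\mathbf Q$-supermartingale $D^\alpha$. We obtain $\mathbf E_{\mathbf Q}[D_n^\alpha;\mathcal R]\le k^{-\nu/2+o(1)}$. Now use Lemma 5 with $A\min\{\alpha,\gamma\}\ge N$. ■

### 3.3 Arbitrarily many moves

**Lemma 8** $\ \Gamma_k(\gamma)\le-(\kappa(\gamma)-o(1))L/k$.

**Proof:** Fix $N\ge4$ so large that $\alpha'=\alpha(1+1/N)<1$, and put $\gamma'=1-\alpha'$. Since the rewards are bounded, it suffices to consider multiples $n$ of $k$. Let $Z_i=\log(\Phi_{ik}/\Phi_{(i-1)k})$ for $1\le i\le n/k$. Note that $|Z_i|=O(k)$.

For some residue class of $i$ modulo $N+1$, the sum of the $Z_i$ over the class is at least $\frac1{N+1}\sum Z_i$. If $\sum'$ omits that class, then $-\alpha\sum Z_i\le-\alpha'\sum'Z_i$. We bound $\mathbf E_{\mathbf Q}[\Phi_n^{-\alpha};F_n]$ by summing over the $N+1$ possible classes.

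For a fixed class, the remaining indices form runs of $N$ consecutive integers. Incomplete runs at the two ends contribute a factor $e^{O(Nk)}$. Of the event $F_n$, retain only the requirement that the demands made during full runs are met. Consecutive runs are separated by $k$ moves. By (2) and Definition 4, they therefore depend on disjoint sets of steps and side trees, and they are independent under $\mathbf Q$. Thus
$$\Gamma_k(\gamma)\le\frac{\log I}{(N+1)k},\qquad I=\mathbf E_{\mathbf Q}\bigl[(\Phi_0/\Phi_{Nk})^{\alpha'};F_{Nk}\bigr].$$

By (2), $\Phi_0\le e^B\sum_{i=1}^ke^{S_i}W_i'$, where $W_i'$ has mean at most 1 and depends only on the side tree at $i-1$. Raise this to the power $\alpha'$ term by term. In the $i$th term, drop the demands made before time $i$. By (4) and Lemma 7,
$$I\le e^B\sum_{i=1}^k\mathbf E\Phi_{Nk-i}^{\gamma'}\le k^{1-\kappa(\gamma')(N-3)+o(1)}.$$
Let $k\to\infty$ and then $N\to\infty$. ■

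**Lemma 9** $\ \Gamma_k(\gamma)\ge-(\kappa(\gamma)+o(1))L/k$.

**Proof:** Take $d$ as in Definition 3, and put
$$\varphi(s)=m_{s+d}-m_d,\qquad \Delta=m_k-m_d+4w.$$
A *cycle* is a $(d,\Delta)$-excursion $S_0,\ldots,S_g$ of the walk whose side trees satisfy
$$Y_0(j)>m_j+4w\qquad(r<j\le k),\tag{13}$$
$$S_s+Y_s(k)\le m_k+\varphi(s)+7w\qquad(0\le s<g).\tag{14}$$

Condition on the excursion. By Lemma 2(b) and (5), the side tree at 0 satisfies its two conditions with probability at least $e^{-6w-B}-Cwe^{-7w}\ge e^{-7w}$.

For $0<s<g$, we have $S_s\le\varphi(s)+4w$ and $\varphi(s)\ge-2L$. Thus (14) allows $Y_s(k)$ to exceed $m_k$ by at least $3w$. For all but $L^4$ values of $s$, it allows an excess of at least $4L$. By (5), these conditions all hold with probability $1-o(1)$. Lemma 3 now shows that a cycle has $\mathbf Q$-probability at least $d\,k^{-3/2-o(1)}$.

Suppose that a cycle is followed by another, measured from $z_g$. Let $s<g$ and $j=s+k-g$, so that $s+d\le j\le s+2d$ and $r<j<k$. By (13) for the second cycle, the side tree at $g$ has a node of depth $s+k$ with
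$$V>\Delta+m_j+4w\ge m_k+\varphi(s)+8w-\tfrac32\log2 .$$
By (14), this node meets the demand made at $s$. Hence SHANNON follows the marked ray through the first cycle.

Each cycle lasts $(1-o(1))k$ steps and changes $S$ by $\Delta+O(1)$. Concatenate cycles by the strong Markov property, and use the last expression in (4). This gives
$$k\,\Gamma_k(\gamma)\ge\log(d\,k^{-3/2})+\tfrac32\alpha\log(k/d)-o(L).$$
The right side is $-\frac32\gamma L-o(L)$ for $d=r+1$, and $-\frac12L-o(L)$ for $d=\lceil k/L\rceil$. ■

Lemmas 8 and 9 give our main result.

**Theorem 10** *On every reward tree, and for every fixed $\gamma\in(0,1)$, the Shannon algorithm has exponent*
$$\Gamma_k(\gamma)=-\Bigl(\frac{\min\{3\gamma,1\}}2+o(1)\Bigr)\frac{\log k}k .$$

## 4 A Better Use of the Same Look-Ahead

To judge Theorem 10, we need the best exponent over all strategies. It is known that $M_j$ occasionally rises to about $-\frac12\log j$ [HS09, AS14]. The following algorithm aims at such a level instead of at the horizon.

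> **ALGORITHM LEAP**
>
> **Step 1:** From the current node $x$, scan the relative depths $k-2\lceil k/L\rceil,\ldots,k$ in order, each from left to right. Let $y$ be the first descendant with $V(y)-V(x)\ge-L/2-w$. If there is none, let $y$ be the leftmost descendant at relative depth $k$.
>
> **Step 2:** Walk to $y$ and return to Step 1.

**Lemma 11** *Under LEAP, $\lim_nV(x_n)/n\ge-(\frac12+o(1))L/k$, almost surely and in expectation.*

**Proof:** Let $d=\lceil k/L\rceil$ and $\Delta=-L/2$. Let $\mathcal N$ count the nodes along whose paths $V$ forms a $(d,\Delta)$-excursion. By (1) and Lemma 3, $\mathbf E\mathcal N\ge cL^{-5/2}$.

Condition on the values $s_0,\ldots,s_g$ along the path to one counted node. By (1), the expected number of counted nodes branching off at time $i$ is at most $e^{s_i-\Delta}$ times the $\mathbf Q$-probability of completing an excursion from there. The terms with $i\ge r$ add up to at most $L^4+1$. For $i<r$, the walk must stay nonpositive for at least $k/2$ more steps, so by (6) the term is at most $C(1+|s_i|)e^{s_i}\le C$.

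Thus $\mathbf E\mathcal N^2\le CL^4\,\mathbf E\mathcal N$, and $\mathbf P[\mathcal N>0]\ge cL^{-7}$. Apply this below every node of depth $\lfloor w/B\rfloor$. It follows that the scan fails with negligible probability.

The choice of $y$ does not depend on its subtree, so the rounds are i.i.d. Each lasts at least $k-2d$ moves and has expected gain at least $-L/2-w-1$. The law of large numbers and bounded convergence finish the proof. ■

**Theorem 12** *For fixed $\gamma\in(0,1)$, the largest exponent of a strategy with look-ahead $k$ is $-(\gamma/2+o(1))L/k$. LEAP attains it to this accuracy.*

**Proof:** Lemma 11 and Jensen's inequality give the lower bound.

For the upper bound, let $j=k-1$. The $\mathbf Q$-probability that $S_i=\bar S_i$ and $S_i$ lies in a given unit interval is at most $C/(i+1)$. To see this, apply (6) to the last $\lfloor i/2\rfloor$ steps, reversed and negated, and the Berry–Esseen bound to the others. Summing over the time of the maximum gives, for every $a$,
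$$\mathbf Q[a\le\bar S_j\le a+1]\le\sum_{i\le j}\frac{C}{(i+1)\sqrt{j-i+1}}\le\frac{CL}{\sqrt k}.$$
By (2) and the side tree bounds, $|\log\Phi_0-\bar S_j|\le4L$ outside an event of $\mathbf Q$-probability $O(1/k)$. Hence, for every $y>0$,
$$\mathbf P[\Phi_0>y]=\mathbf E_{\mathbf Q}[\Phi_0^{-1};\Phi_0>y]\le\frac{1/k+\mathbf Q[y<\Phi_0\le ky]}{y}\le\frac{CL^2}{y\sqrt k}.$$

Under any strategy, $x_{t+j}$ is one of the nodes summed in $\Phi_t$. Given the first $t+j$ levels and the coins, the subtrees of those nodes are fresh. A union bound shows that $\Phi_{t+j}>y\Phi_t$ with conditional probability at most $CL^2/(y\sqrt k)$. Integrating, the conditional mean of $(\Phi_{t+j}/\Phi_t)^\gamma$ is at most $k^{-\gamma/2+o(1)}$. Iterate. ■

The *regret per move* of a strategy is $v-\lim_n\mathbf EU(x_n)/n$.

**Corollary 13** *On every reward tree, the least regret per move with look-ahead $k$ is $(1+o(1))\frac{\log k}{2\beta k}$. The regret per move of the Shannon algorithm is at least $(3-o(1))\frac{\log k}{2\beta k}$.*

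**Proof:** By Jensen's inequality, $\gamma\,\mathbf EV(x_n)\le\log\mathbf Ee^{\gamma V(x_n)}$. Apply Theorems 10 and 12 with $\gamma=1/3$, and Lemma 11. ■

## 5 Game III: Dependence on $p$

### 5.1 Above the critical noise

Let $p>p_c$. Then $\beta>1$, and $\rho_\infty=-v$ is positive. By (5), a player who sees a whole tree of depth $n$ wins Game II with probability $\mathbf E\max_{|y|=n}e^{U(y)}=e^{-\rho_\infty n+O(\log n)}$.

**Theorem 14** *For $p_c<p<1/2$, the least failure rate in Game III and the failure rate of the Shannon algorithm are, respectively,*
$$\rho_\infty+\frac{1+o(1)}{2\beta}\cdot\frac{\log k}k\qquad\text{and}\qquad\rho_\infty+\frac{\min\{\beta,3\}+o(1)}{2\beta}\cdot\frac{\log k}k .$$

**Proof:** By Lemma 1, $\rho_k=\rho_\infty-\Gamma_k(1/\beta)$. Apply Theorems 10 and 12. ■

### 5.2 At the critical noise

Let $q_n$ be the largest probability of winning the $n$-move game. For every $p$,
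$$q_{n+k+n'}\le q_nq_{n'}.\tag{15}$$
To see this, reveal the hidden node of depth $n+k$ and all labels not strictly below it. This settles the first $n$ moves, and what lies below is an independent copy of the game.

Let $c_*=0.8540\ldots$ solve $\int_0^1(e^{c_*s}-1)s^{-3/2}\,ds=2$. This constant is known from the study of longest excursions [CER85].

**Theorem 15** *For $p=p_c$, the least failure rate and the failure rate of the Shannon algorithm are both $(c_*+o(1))/k$.*

**Proof:** Here $\beta=1$ and $v=0$, so $\mathbf Q$ is the law of the game.

Let $\omega$ be a Brownian motion, and let $T_u$ be the first time it exceeds $u$. Then $T_u$ is a subordinator with Lévy measure proportional to $s^{-3/2}ds$. By the choice of $c_*$, the process $e^{c_*T_u}$, set to zero from the first jump longer than 1 onward, is a martingale. Let $P_N$ be the probability that no such jump occurs up to and including the passage of $T_u$ over $N$. Optional stopping gives
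$$e^{-c_*(N+1)}\le P_N\le e^{-c_*N}.$$

*Any strategy.* By (3), $\mathbf Q[F_t,\ \Phi_t\le y]\le y$. Applying this in the subtree of $z_s$ gives $\mathbf Q[F_t,\ \Phi_t\le k^{-3}e^{S_s}]\le k^{-3}$ for $s\le t$. With probability $1-o(1)$, we also have $\sup_jW_s(j)\le k^2$ for all $s<(N+1)k$. So by (2), outside an event of probability $o(1)$, $F_{Nk}$ implies
$$\max_{t\le i<t+k}S_i\ge S_s-6L\qquad\text{for all }s\le t\le Nk.$$
The Brownian counterpart of this condition is $\min_{s\le t\le N}(\max_{[t,t+1]}\omega-\omega(s))\ge0$. This is a closed condition, and it excludes a jump of $T_u$ longer than 1 that starts before time $N$. Donsker's theorem gives $\limsup_kq_{Nk}\le P_N$. By (15), $k\rho_k\ge c_*N/(N+1)-o(1)$.

*The Shannon algorithm.* With probability at least $1-2k^{-2}$, a side tree satisfies $|Y_s(j)|\le2L$ for all $j\le k$. If the first $n+k$ side trees do, then a demand made at $s<n$ is met on the event
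$$\mathcal E_s=\{S_i>S_s+4L\text{ for some }s<i<s+k\}.$$
These events are increasing in the steps of the walk. Harris's inequality gives
$$\mathbf Q[F_n]\ge(1-2k^{-2})^{n+k}\,\mathbf Q\Bigl[\bigcap_{s<Nk}\mathcal E_s\Bigr]^{\lceil n/(Nk)\rceil}.$$
The condition $\min_{s\le N}(\max_{[s,s+1]}\omega-\omega(s))>0$ is open, and it holds almost surely on the event defining $P_N$. By Donsker's theorem, the last $\mathbf Q$-probability is at least $P_N-o(1)$. Thus $k\rho_k\le c_*(N+1)/N+o(1)$.

Let $N\to\infty$ in both bounds. ■

### 5.3 Below the critical noise

Let $p<p_c$, $u=\max\{\beta,1/2\}$ and $\chi=-\Lambda(u)/u$. Since $\Lambda(s)/s$ increases strictly on $[\beta,1]$ and $\Lambda(1)=0$, we have $\chi>0$. This is a random coding exponent, and the upper bound below uses Gallager's method [Gal65].

**Theorem 16** *For $0<p<p_c$, the least failure rate and the failure rate of the Shannon algorithm are both $e^{-(\chi+o(1))k}$.*

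**Proof:** Mark the hidden ray. The first side tree contains a node of depth $k$ with $U\ge y$ with probability at most
$$\min\{1,e^{k\Lambda(u)-uy}\}\le e^{(k\Lambda(u)-uy)(1-u)/u}.$$
Average over $y=U(z_k)$, for which $e^{-(1-u)y}$ has mean $e^{k\Lambda(u)}$. The result is $e^{-\chi k}$. So at each time $s$, the node $z_{s+k}$ strictly beats the side tree at $s$ with probability at least $1-e^{-\chi k}$. These events are increasing in the rewards on the ray and decreasing in all others. By Harris's inequality, SHANNON wins with probability at least $(1-e^{-\chi k})^n$.

Conversely, $1-q_1=\mathbf E\min\{W',W''\}$, where $W'$ and $W''$ are the sums of $e^{U(y)}$ at depth $k$ in the two subtrees of the root. Put $a=\Lambda'(u)$ and $\delta=ua-\Lambda(u)\ge0$.

Tilt the rewards on a uniformly random ray by $be^{uX-\Lambda(u)}$. On the first $j=k-1$ levels, the tilted law has density $\sum_{|y|=j}e^{uU(y)-j\Lambda(u)}$. With tilted probability $1-o(1)$, we have $U(z_i)=ai+o(k)$ uniformly in $i\le j$, and each side tree contributes at most $k^2$ relative to its point of attachment. The density is then at most $e^{\delta k+o(k)}$. Hence
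$$\mathbf P[W'\ge e^{ak-o(k)}]\ge e^{-\delta k-o(k)}.$$
By independence, $1-q_1\ge e^{(a-2\delta)k-o(k)}$. Both for $u=\beta$ and for $u=1/2$, we have $a-2\delta=-\chi$. Finally, (15) gives $\rho_k\ge(1-q_1)/(k+1)$. ■

### 5.4 Repeating the Bayesian optimal move

Let MYOPIC apply the optimal rule for Game I at every move. It chooses the child with the larger sum of $e^{U(y)}$ over the horizon. Theorem 21 of [FP91] gives one instance on which repeating this rule is suboptimal. Above $p_c$, the loss is exponential in $n$, and deeper look-ahead does not remove it.

**Theorem 17** *For $p_c<p<1/2$ there is an $\varepsilon>0$ such that MYOPIC has failure rate at least $\rho_\infty+\varepsilon$ for all large $k$.*

**Proof:** By (4) and Jensen's inequality, $\mathbf E\Phi_n^{1/\beta}\le\mathbf Q[F_n]^{1/\beta}$. By Lemma 1, it suffices to show that $\mathbf Q[F_n]$ decays exponentially at a rate independent of $k$.

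Let $\widehat W_s(j)$ be the sum of $e^{U(y)-U(z_s)}$ over depth $s+j$ of the side tree at $s$. It is a martingale in $j$. Put $W_s^*=\max\{1,\sup_j\widehat W_s(j)\}$, so that $\mathbf Q[W_s^*>y]\le1/y$.

Under $\mathbf Q$, the reward $X_i$ of $z_i$ has mean $v<0$. Choose $K$ so that
$$\zeta_i=X_i-v/2+(\log W_i^*-K)^+$$
has negative mean. These variables are i.i.d., bounded below, and have an exponential moment.

Call $s$ *calm* if $\zeta_{s+1}+\cdots+\zeta_i\le0$ for all $s<i\le n+k$. Outside an event of probability $e^{-cn}$, the sum of the first $n+k$ variables is at most $-cn$. The maximum of the future partial sums decreases only at calm times, and then by a bounded amount. So there are at least $c'n-k$ calm times below $n$.

At a calm time $s$, the horizon sum below $z_{s+1}$, divided by $e^{U(z_s)}$, is at most $K'=e^K\sum_{j\ge1}e^{vj/2}$. Since $\Lambda'(1)<0=\Lambda(1)$, the martingale $\widehat W_s(j)$ converges in mean [Big77]. Its limit is unbounded, as one sees by making all labels on the first few levels equal to 1. Thus $\mathbf Q[\widehat W_s(k)>K']\ge c''>0$ for all large $k$, and at a calm time this event makes MYOPIC leave the ray.

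Whether $s$ is calm depends only on the walk and the later side trees. Revealing the side trees in reverse order gives $\mathbf Q[F_n]\le e^{-cn}+(1-c'')^{c'n-k}$. ■

## 6 Conclusions and Future Work

In the iterated game, the quality of the Shannon algorithm depends on the noise.

- Below the critical noise it has the optimal exponent, and at the critical noise it has the optimal leading constant. It achieves both without knowing $p$.
- Above the critical noise, it pays asymptotically $\min\{\beta,3\}$ times the necessary price for its limited horizon. An algorithm that chooses the depth of its target, and then commits to that target, removes this factor.
- In the same range, the rule that is Bayesian optimal for a single move does not even approach the rate of unlimited look-ahead.

Theorem 10 is two-sided for every $\gamma\in(0,1)$. For the ordinary regret, Corollary 13 gives only a lower bound on the loss of the Shannon algorithm. We conjecture that the factor 3 is exact there too. A proof would have to control long stretches in which the player keeps changing targets.

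Our arguments are confined to one player and to independent data. It would be interesting to know whether the description by demands extends to two-person games, or to errors that are correlated between a node and its children.
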